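\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\code}{\mathcal{C}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\noff}{n_{\mathrm{off}}}
\newcommand{\non}{n_{\mathrm{on}}}
\newcommand{\nas}{n_{\mathrm{as}}}

\title{\bf Sub-packetized Functional Batch Codes:\\ Linear Length at Constant Locality\\ and the Cost of Online Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

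\begin{document}
\maketitle

\begin{abstract}
A functional batch code stores $k$ symbols so that any $t$ linear combinations of them can be read from disjoint recovery sets. If each set consists of at most $r$ whole symbols, the length is at least of order $2^{k/r}$. We show that this barrier disappears when the symbols are sufficiently long binary strings that may be read in part, and the locality $r$ counts the bits read per bit delivered. For fixed $r>1$, the minimum length is then $\max\{k+t-1,\,rk/(r-1)\}$, up to an additive term $O(\log k)$. It equals $k+t-1$ whenever $r\ge 1+(k-1)/t$. We also find the cost of serving the queries as they arrive. For $2\le t=o(k)$ and unrestricted locality, the minimum redundancy grows from $t-1$ to $(1+o(1))c_t\sqrt{k}$ for online recovery, with explicit $c_t\sim\sqrt{2t}$, and to $(2+o(1))\sqrt{k(t-1)}$ for asynchronous recovery. The codes are linear, and the lower bounds hold for nonlinear codes too. The symbols are very long, and a recovery set meets every device. For offline recovery and fixed $r>1$, $\eps>0$, symbols of $2^{O(kt\log^4(kt))}$ bits suffice to come within a factor $1+\eps$ of the above length.
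\end{abstract}

\section{Introduction}

Batch codes~\cite{IKOS} allow several users to read from a distributed storage system without competing for the same stored data. In a functional batch code~\cite{ZEY}, each of $t$ users may ask for an arbitrary linear combination of the $k$ information symbols. The minimum length of such codes is studied, for example, in~\cite{ZEY,HKRS,KRS,BZ}.

To limit the traffic that one query creates, Oksner, Hollmann, Riet and Skachek~\cite{OHRS} required every recovery set to have size at most $r$. By counting labellings of the coded symbols, they showed that the length is then at least of order $2^{k/r}$. Thus it appears that a constant reading cost calls for exponential storage.

That count treats a symbol as indivisible. In a storage system, however, a symbol is a file of $m$ bits, and a device can deliver some of its bits without touching the others. In this work, we allow such partial reads, and we keep the other requirements. A user reads at most $rm$ stored bits to obtain an $m$-bit answer, no stored bit is given to two users, and the devices perform no computation. Lengths are measured in units of $m$ bits, so that $m=1$ is the model of~\cite{OHRS}. When $m$ may be chosen freely, we obtain the following results.

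\begin{itemize}
\item The largest dimension of a code with integer length $n\ge t$ and locality $r\ge1$ is
\[
n-\max\{t,\,n/r\}+O(\log n),
\]
with an absolute implied constant, and it is exactly $n-t+1$ if $rt\ge n$ (Theorem~\ref{thm:main}). For instance, the minimum length for $r=2$ and $t=k$ is $2k-1$, whereas for $m=1$ it is exponential in $k$.

\item If each query must be served before the next one is known, then for every $t$ and $r>1$ the trade-off is described by an explicit recursion, up to a shift of $O(\log n)$ in the dimension (Theorem~\ref{thm:online}).

\item For unrestricted locality and $2\le t=o(k)$, the minimum redundancies for offline, online and asynchronous recovery are, respectively,
\[
t-1,\qquad (1+o(1))\,c_t\sqrt{k},\qquad (2+o(1))\sqrt{k(t-1)},
\]
where $c_2=1$, $c_3=(1+\sqrt5)/2$, and $c_t\sim\sqrt{2t}$ (Corollary~\ref{cor:three}).
\end{itemize}

The constructions rest on a superposition lemma. It shows that, for a suitable pattern of reading, an encoder that does not know the queries can do as well as one that does. The lower bounds rest on an entropy inequality between rate and locality, which holds for every $m$ and for every encoding map.

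The gain has a price. Our recovery sets take a small part of every device, rather than all of a few devices, and this cannot be avoided (Lemma~\ref{lem:count}). Moreover, $m$ is large. It is doubly exponential in $kt$ for the exact offline codes, and larger still for the online codes. In Section~\ref{sec:size}, we reduce it to singly exponential for nearly optimal offline codes. We do not improve the known bounds for $m=1$.

\section{Preliminaries and notation}

We write $[n]=\{1,2,\ldots,n\}$ and $u_+=\max\{u,0\}$. Logarithms and entropies are taken to base $2$. For a vector $\by$ and a set of indices $R$, the restriction of $\by$ to $R$ is $\by_R$. The notations $\by_{<c}$ and $\by_{\le c}$ refer to initial segments.

The information symbols are the $k$ columns of a matrix $X\in\ff_2^{m\times k}$. The number $m$ is the \emph{symbol size}, also known as the sub-packetization. A \emph{query} is a nonzero vector $\ba\in\ff_2^k$, and its answer is $X_\ba:=X\ba^T\in\ff_2^m$.

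\begin{definition}
A \emph{code} of dimension $k$ and symbol size $m$ is a map $\ff_2^{m\times k}\to\ff_2^N$, $X\mapsto\by$. It is \emph{linear} if this map is $\ff_2$-linear. Its \emph{length} is the rational number $n=N/m$, and its \emph{redundancy} is $n-k$. A set $R\subseteq[N]$ is a \emph{recovery set} for $\ba$ if $X_\ba$ is a function of $\by_R$.
\end{definition}

\begin{definition}
Such a code is an $[n,k,t,r]_m$ \emph{functional batch code} if every batch $(\ba_1,\ldots,\ba_t)$ of queries, with repetitions allowed, has pairwise disjoint recovery sets $R_1,\ldots,R_t$ of size at most $rm$. The \emph{locality} $r$ is a real number, or $\infty$ if the sizes are unrestricted.
\end{definition}

Here the recovery sets may depend on the whole batch, and we speak of \emph{offline} recovery. We also consider two more demanding models. Asynchronous recovery for ordinary batch codes was studied in~\cite{RST}; see also~\cite{DHRST}.

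\begin{definition}
An $[n,k,t,r]_m$ functional batch code is \emph{online} if each $R_\ell$ can be chosen as a function of $\ba_1,\ldots,\ba_\ell$ alone. It is \emph{asynchronous} if there is a rule with the following property. Queries arrive and depart in any order, with at most $t$ of them present at any time. Knowing only the past, the rule gives each arriving query a recovery set of size at most $rm$, disjoint from the sets of the other queries that are present.
\end{definition}

In all three models, the recovery sets do not depend on $X$. We denote by $\noff(k,t,r)$, $\non(k,t,r)$ and $\nas(k,t,r)$ the infimum of the length over all $m$ and over all offline, online and asynchronous codes, respectively.

\subsection*{Prior results}

For linear codes with $m=1$ and fixed $t$, it is shown in~\cite{ZEY} that $n/k\ge t/\log(t+1)-o(1)$, whatever the locality. For bounded locality, the following is known.

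\begin{theorem}[\cite{OHRS}]\label{thm:prior}
Let $r$ be a positive integer. A linear $[n,k,t,r]_1$ functional batch code with $n\ge t+r$ satisfies
\[
n\ \ge\ t-\frac{t+1}{2r}+\bigl((2^k-1)(r-1)!\bigr)^{1/r}.
\]
For $r=2$, it also satisfies $n\ge\sqrt{2(2^k-1)}+3t/4-5/4$.
\end{theorem}

A crude form of this count applies to every $m$. It shows what any short code must look like.

\begin{lemma}\label{lem:count}
An $[n,k,1,r]_m$ functional batch code with $r\le n$ satisfies $2^k\le 2^r(en/r)^{rm}$. If its bits are divided among $n$ devices of $m$ bits each, and every query has a recovery set that meets at most $r$ devices, then $2^k\le 2^r(en/r)^r$.
\end{lemma}
\begin{proof}
The queries for which a given set $R$ is a recovery set form, together with the zero vector, a subspace. The answers to $d$ independent queries take $2^{dm}$ values, so this subspace has dimension at most $|R|/m$. There are at most $(en/r)^{rm}$ sets of at most $rm$ bits, and at most $(en/r)^r$ sets of at most $r$ devices. In either case, the corresponding subspaces cover $\ff_2^k$.
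\end{proof}

Array codes for functional queries are studied in~\cite{NY}, where each query asks for a single bit. The trade-off between storage and reading for linear combinations is approached by means of covering codes in~\cite{ZYES,RRT}. At a constant storage overhead, those schemes read a constant fraction of the data. In~\cite{SW}, linear combinations are obtained with a small download, but the devices compute on their contents.

Our constructions borrow from codes for node repair. The quantity $n/(n-k+1)$, which appears throughout, is the repair bandwidth of a minimum storage regenerating code with $n$ helpers~\cite{DGWWR}. The idea of indexing the rows by a product set and reading along one coordinate comes from zigzag and permutation codes~\cite{TWB,CHL}. There, the coordinates correspond to devices, while here they correspond to possible demands. Adding to a parity a function of other rows is known as piggybacking~\cite{RSR}. Savings from doubly exponentially many copies of a problem also occur in~\cite{Pot,AA}.

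\section{Lower bounds on the minimal length}\label{sec:lower}

In this section, the codes need not be linear, and $X$ is uniformly distributed. If every query has a recovery set, then $\by$ determines $X$, and so $n\ge k$. Since $H(X_\ba)=m$, every recovery set has at least $m$ elements.

We start with a Singleton-type bound. For linear codes with $m=1$ it is well known, see~\cite[Lemma~4.1]{KRS}.

\begin{lemma}\label{lem:singleton}
Every $[n,k,t,r]_m$ functional batch code satisfies $n\ge k+t-1$.
\end{lemma}
\begin{proof}
Take disjoint recovery sets $R_1,\ldots,R_t$ for the same query $\ba$. We have $H(\by_{R_\ell}\mid X_\ba)=H(\by_{R_\ell})-m\le|R_\ell|-m$. Every other bit has entropy at most $1$. By subadditivity, $(k-1)m=H(\by\mid X_\ba)\le nm-tm$.
\end{proof}

The next theorem is our main lower bound. The idea is that, once the answers to all queries in a small subspace are revealed, each of their recovery sets contains $m$ redundant bits. If these sets covered the code evenly, then a fraction $1/r$ of the code would be redundant, as in the rate bound for locally repairable codes~\cite{GHSY}. The difficulty is that some bits may be read far more often than others.

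\begin{theorem}\label{thm:rate}
Consider a code of length $n$, dimension $k$ and symbol size $m$. Suppose that every query $\ba$ has a recovery set $R_\ba$, and that the average of $|R_\ba|$ over all queries is at most $rm$, where $r<\infty$. Then
\begin{equation}\label{eq:rate}
k\ \le\ n-\frac nr+3\log n+3 .
\end{equation}
\end{theorem}
\begin{proof}
Put $d=\lceil\log(n^3+1)\rceil$, so that $2^d-1\ge n^3$ and $d\le3\log n+2$. If $d\ge k$, then~(\ref{eq:rate}) holds because $r\ge1$. Assume that $d<k$, and put
\[
h=k-d,\qquad s=n-h>0,\qquad \eps=\frac12\sqrt{\frac{nr}{2^d-1}} .
\]

For $c\in[N]$, let $p_c$ be the fraction of all queries $\ba$ with $c\in R_\ba$. Then $\sum_cp_c\le rm$. Renumber the bits so that $p_1\ge p_2\ge\cdots\ge p_N$.

Let $L$ be a uniformly random $d$-dimensional subspace of $\ff_2^k$, and let $p_c(L)$ be the fraction of the queries $\ba\in L$ with $c\in R_\ba$. A random query in $L$ is uniform among all queries. Likewise, a random pair of distinct queries in $L$ is uniform among all such pairs, so both of its recovery sets contain $c$ with probability at most $p_c^2$. It follows that $p_c(L)$ has mean $p_c$ and variance at most $p_c/(2^d-1)$. By the Cauchy--Schwarz inequality,
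\begin{equation}\label{eq:dev}
\sum_c\ee\,(p_c(L)-p_c)_+=\frac12\sum_c\ee\,|p_c(L)-p_c|
\le\frac12\sum_c\sqrt{\frac{p_c}{2^d-1}}\le\eps m .
\end{equation}

For a fixed $L$, write $X_L=(X_\ba)_{\ba\in L}$, and define
\[
a_c(L)=H(y_c\mid\by_{<c},X_L)\in[0,1],\qquad a_c=\ee\,a_c(L),\qquad b_c=1-a_c .
\]
Since $X$ and $\by$ determine each other, the chain rule gives
\begin{equation}\label{eq:chain}
\sum_{c>j}a_c(L)=H(X\mid\by_{\le j},X_L),\qquad 0\le j<N .
\end{equation}
In particular, $\sum_ca_c=hm$ and $\sum_cb_c=sm$. We claim that, for $0\le j<N$,
\begin{equation}\label{eq:tail}
\frac1h\sum_{c>j}a_c\ \le\ \ee_\ba\,H(X_\ba\mid\by_{\le j})\ \le\ \sum_{c>j}p_cb_c+\eps m ,
\end{equation}
where $\ba$ is a uniformly random query.

For the first inequality, take a uniformly random ordered basis $\bb_1,\ldots,\bb_k$ of $\ff_2^k$, and let $L$ be the span of its first $d$ vectors. Then
\[
H(X\mid\by_{\le j},X_L)\le\sum_{i=d+1}^kH(X_{\bb_i}\mid\by_{\le j}).
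\]
Each $\bb_i$ is a uniformly random query, so it suffices to take expectations and use~(\ref{eq:chain}).

For the second inequality, fix $L$ and a query $\ba\in L$, and let $R=\{c\in R_\ba:c>j\}$. The pair $(\by_{\le j},\by_R)$ determines $X_\ba$. Therefore,
\[
H(X_\ba\mid\by_{\le j})=H(\by_R\mid\by_{\le j})-H(\by_R\mid\by_{\le j},X_\ba)\le\sum_{c\in R}\bigl(1-a_c(L)\bigr).
\]
In the last step, we expanded the subtracted entropy by the chain rule, and used that further conditioning does not increase entropy. The average of the right-hand side over the queries $\ba\in L$ is
\[
\sum_{c>j}p_c(L)\bigl(1-a_c(L)\bigr)\le\sum_{c>j}p_c\bigl(1-a_c(L)\bigr)+\sum_c(p_c(L)-p_c)_+ .
\]
Averaging over $L$ and using~(\ref{eq:dev}), we obtain~(\ref{eq:tail}).

Now let $\phi_0=0$ and $\phi_c=(2/s-p_c)_+$ for $c\in[N]$. By our numbering of the bits, this sequence is nondecreasing, and $\phi_N\le2/s$. Multiply~(\ref{eq:tail}) by $\phi_{j+1}-\phi_j$ and sum over $j$. Since $\phi_cp_c\le1/s^2$, we find that
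\[
\frac{2m}{s}-\frac1h\sum_cp_ca_c\le\frac1h\sum_c\phi_ca_c\le\sum_c\phi_cp_cb_c+\frac{2\eps m}{s}\le\frac{(1+2\eps)m}{s}.
\]
Hence $\sum_cp_ca_c\ge(1-2\eps)hm/s$. The case $j=0$ of~(\ref{eq:tail}) gives $\sum_cp_cb_c\ge(1-\eps)m$. Adding the two inequalities, we get $r\ge(1-2\eps)(h/s+1)=(1-2\eps)n/s$. Thus
\[
n-k+d=s\ge\frac nr-\sqrt{\frac{n^3}{r(2^d-1)}}\ge\frac nr-1,
\]
and~(\ref{eq:rate}) follows.
\end{proof}

A logarithmic term is necessary in~(\ref{eq:rate}), since the simplex code has $r=1$ and $k=\log(n+1)$. In Section~\ref{sec:online}, we use the theorem in the following form.

\begin{corollary}\label{cor:hard}
Consider a code of length $n$, and put $\kappa=k-3\log n-3$. Let $F$ be a set of $xm$ bits that contains a recovery set for every query. Then $x\ge k$, and for some query every recovery set inside $F$ has at least $mx/(x-\kappa)$ bits.
\end{corollary}
\begin{proof}
Restrict the code to $F$. The restriction has length $x$, where $k\le x\le n$. Choose a smallest recovery set inside $F$ for each query, and let the largest of these have $rm$ bits. Theorem~\ref{thm:rate} gives $x/r\le x-\kappa$.
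\end{proof}

\section{Codes that approach the bounds}\label{sec:upper}

\begin{definition}
A \emph{striped code} of type $(a,b)$ with a finite stripe set $Z$ is a linear code of the following form. The $m=a|Z|$ rows of $X$ are divided into groups $X(z)\in\ff_2^{a\times k}$, $z\in Z$. Stripe $z$ stores $X(z)$ together with a vector $P(z)\in\ff_2^b$ of parity bits, which may depend on all of $X$. A set $S\subseteq Z$ \emph{serves} $\ba$ if the bits of the stripes in $S$ form a recovery set for $\ba$. The \emph{density} of $S$ is $|S|/|Z|$.
\end{definition}

Such a code has length $n=k+b/a$, and a set of density $\delta$ contains $\delta nm$ bits. The next lemma shows that one striped code can do the work of any finite family of them, at no cost in length or density.

\begin{lemma}[Superposition]\label{lem:super}
Let $\code_i$, $i\in I$, be finitely many striped codes of dimension $k$ and type $(a,b)$, with stripe sets $Z_i$. Then there is a striped code of dimension $k$ and type $(a,b)$, with stripe set $Z=\prod_{i\in I}Z_i$, that has the following property. Whenever $S\subseteq Z_i$ serves $\ba$ in $\code_i$, the cylinder $\{z\in Z:z_i\in S\}$ serves $\ba$.
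\end{lemma}
\begin{proof}
An \emph{$i$-line} is a subset of $Z$ obtained by fixing all coordinates except the $i$-th. The $i$-lines partition $Z$, and each of them is a copy of $Z_i$. Encode the groups $X(z)$ on every $i$-line with $\code_i$, and denote the resulting parity vectors by $P_i(z)$. In stripe $z$, store $X(z)$ and
\begin{equation}\label{eq:super}
P(z)=\sum_{i\in I}P_i(z).
\end{equation}
Suppose that a user reads the cylinder $\{z:z_i\in S\}$. For every $j\ne i$, this cylinder is a union of $j$-lines. Hence the user can compute $P_j(z)$ throughout the cylinder from the groups $X(z)$ that were read. Subtracting these terms leaves $P_i(z)$. On every $i$-line, the user now has the stripes $S$ of $\code_i$, and these determine $X(z)\ba^T$ for all $z$ on the line.
\end{proof}

It remains to design a code for one batch that is known in advance. For an integer $s\ge t$ and a batch $B=(\ba_1,\ldots,\ba_t)$, let $\code_B$ be the striped code of type $(1,s-1)$ with stripe set $[s]$ and
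\begin{equation}\label{eq:base}
P(\ell)=\bigl(X(j)\,\ba_\ell^T\bigr)_{j\in[s]\setminus\{\ell\}}\quad\text{for }\ell\le t,\qquad P(\ell)=0\quad\text{for }\ell>t .
\end{equation}
For $\ell\le t$, the single stripe $\ell$ serves $\ba_\ell$. Indeed, it stores all but one of the bits of the answer, and the remaining bit is computed from $X(\ell)$.

\begin{example}
Let $s=t=2$, and superpose the codes of just two batches, $(\ba_1,\ba_2)$ and $(\bb_1,\bb_2)$. The result has $m=4$ and length $k+1$. It is shown in Table~\ref{tab:example}. The stripes $(i,1),(i,2)$ serve $\ba_i$, and the stripes $(1,j),(2,j)$ serve $\bb_j$.
\end{example}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Stripe & Information bits & Parity bit\\ \hline
$(1,1)$ & $X(1,1)$ & $X(2,1)\ba_1^T+X(1,2)\bb_1^T$\\ \hline
$(1,2)$ & $X(1,2)$ & $X(2,2)\ba_1^T+X(1,1)\bb_2^T$\\ \hline
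$(2,1)$ & $X(2,1)$ & $X(1,1)\ba_2^T+X(2,2)\bb_1^T$\\ \hline
$(2,2)$ & $X(2,2)$ & $X(1,2)\ba_2^T+X(2,1)\bb_2^T$\\ \hline
\end{tabular}
\caption{Superposition of the codes of two batches.}
\label{tab:example}
\end{table}

\begin{theorem}\label{thm:construction}
For all integers $k\ge1$ and $s\ge t\ge1$, there is a linear $[n,k,t,n/s]_m$ functional batch code with $n=k+s-1$ and $m=s^{(2^k-1)^t}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:super} to the codes $\code_B$ of all $(2^k-1)^t$ batches $B$. The $\ell$-th query of $B$ is served by $\{z:z_B=\ell\}$. For a fixed $B$, these sets are disjoint and have density $1/s$.
\end{proof}

If device $i$ stores the $i$-th bit of every stripe, then the first $k$ devices hold the information symbols, and each user reads $m/s$ bits from each device. The proof works equally well if a query is an arbitrary Boolean function, applied to each row of $X$; the code is then nonlinear.

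We can now state the main result for offline recovery.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n\ge t\ge1$ be integers, let $r\ge1$, and put $s=\max\{t,\lceil n/r\rceil\}$. Let $K$ be the largest $k$ such that an $[n,k,t,r]_m$ functional batch code exists for some $m$. Then
\[
n-s+1\ \le\ K\ \le\ n-s+3\log n+4,
\]
and $K=n-t+1$ if $rt\ge n$.
\item[(b)] If $r\ge1+(k-1)/t$, then $\noff(k,t,r)=k+t-1$.
\item[(c)] For fixed $1<r<\infty$ and $k\to\infty$, uniformly in $t$,
\[
\noff(k,t,r)=\max\Bigl\{k+t-1,\ \frac{rk}{r-1}\Bigr\}-O(\log k).
\]
\end{enumerate}
In each part, linear codes suffice for the existence statement.
\end{theorem}
\begin{proof}
(a) Since $t\le s\le n$ and $n/s\le r$, the lower bound follows from Theorem~\ref{thm:construction}. If $rt\ge n$, then $s=t$, and Lemma~\ref{lem:singleton} gives equality. Otherwise $s<n/r+1$, and we use Theorem~\ref{thm:rate}.

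(b) Use Theorem~\ref{thm:construction} with $s=t$, and Lemma~\ref{lem:singleton}.

(c) Take $s=\max\{t,\lceil(k-1)/(r-1)\rceil\}$ in Theorem~\ref{thm:construction}. The locality is $1+(k-1)/s\le r$, and the length is at most the stated maximum. Conversely, every code has $n\ge k+t-1$. If $n\le rk/(r-1)$, then $\log n=O(\log k)$, and~(\ref{eq:rate}) gives $n\ge rk/(r-1)-O(\log k)$.
\end{proof}

\section{Online and asynchronous recovery}\label{sec:online}

In the codes of Theorem~\ref{thm:construction}, every recovery set depends on the entire batch. We now determine what it costs to remove this dependence.

For real $k\ge1$ and $x\ge k$, define
\[
\rho_k(x)=\frac{x}{x-k+1},\qquad g_k(x)=x-\rho_k(x).
\]
By the preceding sections, $\rho_k(x)$ is roughly the part of a code of length $x$ that one query uses up, and $g_k(x)$ is what remains. The function $\rho_k$ is nonincreasing, and $g_k$ is an increasing bijection from $[k,\infty)$ to $[0,\infty)$. For $1<r\le\infty$, let $\lambda_1(k,r)$ be the least $x\ge k$ with $\rho_k(x)\le r$, and define
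\[
\lambda_{t+1}(k,r)=g_k^{-1}\bigl(\lambda_t(k,r)\bigr).
\]
Explicitly, $\lambda_1(k,r)=\max\{k,\,r(k-1)/(r-1)\}$ for finite $r$, and $\lambda_1(k,\infty)=k$. Since $g_k(x)<x$, the sequence $\lambda_t(k,r)$ is increasing in $t$.

\begin{theorem}\label{thm:online}
Let $k,t$ be positive integers, and let $1<r\le\infty$.
\begin{enumerate}
\item[(a)] For every rational $n\ge\lambda_t(k,r)$, there is a linear online $[n,k,t,r]_m$ functional batch code for some $m$.
\item[(b)] If an online $[n,k,t,r]_m$ functional batch code exists, and if $k':=k-3\log n-2\ge1$, then $n\ge\lambda_t(k',r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We prove by induction on $t$ that some striped code of length $n$ serves $t$ queries online, by disjoint sets of stripes of density at most $r/n$. Put $\delta=1/(n-k+1)$. Since $n\ge\lambda_1(k,r)$, we have $\delta\le r/n$.

It suffices to construct, for each query $\ba$, such a code $\code_\ba$ that works when the first query is $\ba$, with a type that does not depend on $\ba$. Indeed, we may then superpose these codes by Lemma~\ref{lem:super}. The first query selects a coordinate of the product, and all $t$ users read cylinders over that coordinate.

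For $t=1$, write $n-k=b/a$ with integers $a\ge1$ and $b\ge0$. Take $a+b$ stripes of type $(a,b)$. The first $a$ stripes have $ab$ parity bits in total, and the last $b$ stripes have $ab$ rows. Store in these parity bits the entries of $X_\ba$ in these rows, and set all other parity bits to zero. The first $a$ stripes serve $\ba$, and their density is $a/(a+b)=\delta$.

Let $t\ge2$. Then $n>k$, and $n':=g_k(n)=(1-\delta)n$ is a rational number with $n'\ge\lambda_{t-1}(k,r)$. Let $\code'$ be a code of length $n'$ for $t-1$ queries, given by the induction hypothesis, with type $(a',b')$ and stripe set $Z'$. Several independent copies of $\code'$ can be combined in two ways. We can merge corresponding stripes, which multiplies the type, or keep them apart, which multiplies $|Z'|$. Neither operation changes the length or the densities. Hence we may assume that
\[
a:=(1-\delta)a'\qquad\text{and}\qquad q:=|Z'|/(n-k)
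\]
are integers.

Encode $X$ with $\code'$. Each stripe holds $n'a'=na$ bits, which include $a'$ rows of $X$. Designate $a$ of these rows as the group of the stripe, and regard its other $(n-k)a$ bits as parity bits. The number of rows of $X$ that have not been designated is
\[
\delta a'|Z'|=\frac{\delta}{1-\delta}\,a|Z'|=aq .
\]
Divide these rows into $q$ groups of $a$ rows, and create a new stripe with $(n-k)a$ parity bits for each group. The new stripes have $(n-k)aq=a|Z'|$ parity bits in total. Store in them the entries of $X_\ba$ in the $a|Z'|$ designated rows.

This defines a striped code $\code_\ba$ of type $(a,(n-k)a)$, and so of length $n$. The new stripes serve $\ba$, and their density is $q/(q+|Z'|)=\delta$. The old stripes still hold the encoding of all of $X$ under $\code'$. They serve the remaining $t-1$ queries online, by sets whose density in $\code_\ba$ is at most $(1-\delta)r/n'=r/n$.

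(b) Let $n_\ell m$ be the number of bits that are unassigned when the $\ell$-th query arrives, so that $n_1=n$. Since the code is online, these bits contain a recovery set for every query. Choose the $\ell$-th query by Corollary~\ref{cor:hard}, and note that $\kappa=k'-1$. Then $n_\ell\ge k\ge k'$, and the query receives at least $\rho_{k'}(n_\ell)m$ bits. For $\ell=t$, this gives $\rho_{k'}(n_t)\le r$, so $n_t\ge\lambda_1(k',r)$. For $\ell<t$, it gives $n_{\ell+1}\le g_{k'}(n_\ell)$. Since $g_{k'}$ is increasing, backward induction yields $n_\ell\ge\lambda_{t-\ell+1}(k',r)$ for all $\ell\in[t]$.
\end{proof}

For asynchronous recovery, and again in Section~\ref{sec:size}, we use an outer erasure code. Let $Z$ be a finite set with $|Z|\ge2$, let $1\le\mu\le|Z|$ be an integer, and put $w=\lceil\log|Z|\rceil$ and $m=w\mu$. Encode every column of $X$ with the same Reed--Solomon code over $\ff_{2^w}$, of dimension $\mu$ and with coordinates indexed by $Z$. Let $U(z)\in\ff_2^{w\times k}$ be the matrix whose columns are the entries of the $k$ codewords in position $z$. We call $U$ the \emph{$\mu$-precoding} of $X$. By linearity, $(U(z)\ba^T)_{z\in Z}$ is the Reed--Solomon encoding of $X_\ba$. Hence \emph{any $\mu$ of the vectors $U(z)\ba^T$ determine $X_\ba$}.

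\begin{theorem}\label{thm:async}
Let $k\ge1$ and $t\ge2$ be integers.
\begin{enumerate}
\item[(a)] For every integer $s\ge2$, there is, for some $m$, a linear asynchronous $[n,k,t,r]_m$ functional batch code with
\[
n=(k+s-1)\Bigl(\frac{s}{s-1}\Bigr)^{t-1},\qquad r=\frac{k+s-1}{s}.
\]
\item[(b)] If an asynchronous $[n,k,t,\infty]_m$ functional batch code exists, and if $\kappa:=k-3\log n-3>0$, then $n\ge(\sqrt\kappa+\sqrt{t-1})^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $I$ be the set of pairs $(\ba,\ell)$, where $\ba$ is a query and $\ell\in[t]$. Put $Z=[s]^I$ and $\mu=(1-1/s)^{t-1}|Z|$, and let $U$ be the $\mu$-precoding of $X$. For $i=(\ba,\ell)$, define $P_i(z)\in\ff_2^{(s-1)w}$ as follows. If $z_i=1$, it lists $U(z')\ba^T$ for the $s-1$ other points $z'$ of the $i$-line through $z$. If $z_i\ne1$, it is zero. Stripe $z$ stores $U(z)$ and the sum~(\ref{eq:super}). The length is $(k+s-1)|Z|/\mu$, as claimed.

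Each query that is present holds an index $j\in I$, and its stripes lie in $\{z:z_j=1\}$. When $\ba$ arrives, at most $t-1$ indices are held. Give it a free index $i=(\ba,\ell)$, and choose a set $A\subseteq I\setminus\{i\}$ of size $t-1$ that contains the indices of the other queries present. Put
\[
F=\{z:z_j\ne1\text{ for all }j\in A\},\qquad S=\{z\in F:z_i=1\}.
\]
The new user reads the stripes in $S$, none of which is in use. On $S$, we have $P_j=0$ for $j\in A$. For $j\notin A\cup\{i\}$, the set $S$ is a union of $j$-lines, so the user can compute $P_j$ on $S$. The user thus obtains $P_i$ on $S$, and with it $U(z)\ba^T$ for all $z\in F$. Since $|F|=\mu$, this determines $X_\ba$. The number of bits read is $(k+s-1)w\mu/s=rm$.

(b) Let queries arrive indefinitely, in such a way that the $j$-th query, for $j\ge t$, finds exactly the $t-1$ preceding queries present. Let it receive $r_jm$ bits. On its arrival, the number of free bits is $x_jm$, where
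\[
x_j=n-(r_{j-1}+\cdots+r_{j-t+1}).
\]
The free bits contain a recovery set for every query. Choosing each query by Corollary~\ref{cor:hard}, we obtain $x_j\ge k$ and $r_j\ge1+\kappa/(x_j-\kappa)$.

Let $\rho=\liminf r_j$ and $x=n-(t-1)\rho$. Then $x\ge\limsup x_j\ge k>\kappa$, and therefore $\rho\ge1+\kappa/(x-\kappa)$. By the arithmetic mean--geometric mean inequality,
\[
n\ge\kappa+(t-1)+(x-\kappa)+\frac{(t-1)\kappa}{x-\kappa}\ge\kappa+(t-1)+2\sqrt{(t-1)\kappa}.\qedhere
\]
\end{proof}

Define $c_1=0$ and $c_{t+1}=\bigl(c_t+\sqrt{c_t^2+4}\bigr)/2$. Then $c_{t+1}\ge1$ and $c_t=c_{t+1}-1/c_{t+1}$, so that $c_{t+1}^2=c_t^2+2-c_{t+1}^{-2}$. This gives first $c_t^2\ge t-1$, and then $c_t^2=2t-O(\log t)$. Thus $c_t\sim\sqrt{2t}$.

\begin{corollary}\label{cor:three}
Let $k\to\infty$ and $2\le t=o(k)$. Then
\begin{align*}
\noff(k,t,\infty)-k&=t-1,\\
\non(k,t,\infty)-k&=(1+o(1))\,c_t\sqrt k,\\
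\nas(k,t,\infty)-k&=(2+o(1))\sqrt{k(t-1)} .
\end{align*}
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:main}(b).

For the second, let $k>1$ be real, and put $v_t=\lambda_t(k,\infty)-k+1$. Let $\psi(u)$ be the positive solution $v$ of $v-(k-1)/v=u$. The function $\psi$ is increasing, with derivative less than $1$. By the definitions,
\[
v_1=1,\qquad v_{t+1}=\psi(v_t+1),\qquad c_{t+1}\sqrt{k-1}=\psi\bigl(c_t\sqrt{k-1}\bigr).
\]
By induction, $0\le v_t-c_t\sqrt{k-1}\le t$. Since $c_t\ge\sqrt{t-1}$ and $t=o(k)$, we have $t=o(c_t\sqrt k)$. The upper bound now follows from Theorem~\ref{thm:online}(a). For the lower bound, it suffices to consider codes with $n\le2k$. Then $k'=k-O(\log k)$, and Theorem~\ref{thm:online}(b) gives
\[
n\ge k'-1+c_t\sqrt{k'-1}=k+(1-o(1))c_t\sqrt k .
\]

For the third statement, take $s=\lceil\sqrt{k(t-1)}\rceil$ in Theorem~\ref{thm:async}(a). Since $t=o(s)$ and $s=o(k)$, the length is $k+s-1+(1+o(1))k(t-1)/s$. Theorem~\ref{thm:async}(b), with $\kappa=k-O(\log k)$, gives the matching lower bound.
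\end{proof}

\section{Reducing the symbol size}\label{sec:size}

The symbol size in Theorem~\ref{thm:construction} is doubly exponential because each batch has a coordinate of its own. We now replace the coordinate directions by nearly orthogonal directions in a grid of much smaller dimension. This idea comes from the construction of graphs with many large induced matchings in~\cite{FLNRRS}. It causes losses near the boundaries of the sets that are read, and the precoding absorbs them.

\begin{theorem}\label{thm:size}
Let $s=s_1s_2\cdots s_f\ge t$, where the $s_i$ are positive integers. Let $0<\eps<1$, and put $\sigma=s_1+\cdots+s_f$ and $D=\lceil12\sigma^2kt/\eps^2\rceil$. Then there is a linear $[n,k,t,n/s]_m$ functional batch code with
\[
n\le\frac{k+s-1}{1-\eps},\qquad \log m\le2fD\log(\sigma D).
\]
\end{theorem}
\begin{proof}
Put $\eta=\eps/(2\sigma)$. Choose a vector $\bu_B\in\{\pm1\}^D$ for every batch $B$, so that $|\langle\bu_B,\bu_{B'}\rangle|\le\eta D$ whenever $B\ne B'$. This is possible: by Hoeffding's inequality, independent uniform vectors fail with probability at most $2^{2kt}\exp(-\eta^2D/2)<1$. Let
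\[
Z=\prod_{i=1}^f(\zz_{s_iD})^D,\qquad G=\prod_{i=1}^f\zz_{s_i}.
\]
For $z=(z^1,\ldots,z^f)\in Z$, let $h_{B,i}(z)\in\{0,\ldots,s_iD-1\}$ be the residue of $\langle z^i,\bu_B\rangle$ modulo $s_iD$. Define the label
\[
\pi_B(z)=\bigl(\lfloor h_{B,i}(z)/D\rfloor\bigr)_{i\in[f]}\in G .
\]
Put $M_i=\lfloor s_i\eta D\rfloor$. Call $z$ \emph{$B$-inner} if $M_i\le(h_{B,i}(z)\bmod D)<D-M_i$ for all $i$. For a uniformly random $z$, the residues $h_{B,i}(z)$, $i\in[f]$, are uniform and independent. Hence each label is taken on a fraction $1/s$ of $Z$, and the fraction of points that are not $B$-inner is at most $\sum_i2M_i/D\le\eps$.

For $g\in G$, written with $0\le g_i<s_i$, put $\tau_{B,g}=(g_1\bu_B,\ldots,g_f\bu_B)\in Z$. Adding $\tau_{B,g}$ to $z$ changes $h_{B,i}(z)$ by $g_iD$, modulo $s_iD$. For $B'\ne B$, adding $\tau_{B',g}$ changes it by an integer of absolute value at most $M_i$. Therefore:
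\begin{enumerate}
\item[(i)] $\pi_B(z+\tau_{B,g})=\pi_B(z)+g$, and $z+\tau_{B,g}$ is $B$-inner if and only if $z$ is;
\item[(ii)] if $z$ is $B$-inner and $B'\ne B$, then $\pi_B(z+\tau_{B',g})=\pi_B(z)$.
\end{enumerate}

Identify $[t]$ with a subset of $G$. Let $\ba_{B,\ell}$ be the $\ell$-th query of $B$ for $\ell\in[t]$, and the zero vector for the other $\ell\in G$. Let $U$ be the $\mu$-precoding of $X$, where $\mu=\lceil(1-\eps)|Z|\rceil$. Stripe $z$ stores $U(z)$ and the $s-1$ vectors
\[
P_g(z)=\sum_BU(z+\tau_{B,g})\,\ba_{B,\pi_B(z)}^T,\qquad g\in G\setminus\{0\}.
\]
The length is $(k+s-1)|Z|/\mu\le(k+s-1)/(1-\eps)$.

The $\ell$-th user of a batch $B$ reads all stripes $z$ with $\pi_B(z)=\ell$. These sets are disjoint, and each contains a fraction $1/s$ of the bits. Let $z$ be a $B$-inner point with label $\ell$. By~(ii), the user can compute every term of $P_g(z)$ that belongs to a batch other than $B$. So the user obtains $U(z+\tau_{B,g})\ba_{B,\ell}^T$ for all $g\ne0$, and also for $g=0$, directly from $U(z)$. By~(i), every $B$-inner point is of the form $z+\tau_{B,g}$ for such a $z$. There are at least $\mu$ of these points, so the answer is determined.

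Finally, $m=w\mu\le|Z|^2\le(\sigma D)^{2fD}$.
\end{proof}

\begin{corollary}\label{cor:size}
Fix $1<r<\infty$ and $\eps>0$. For all $k\ge2$ and $t\ge1$, there is a linear $[n,k,t,r]_m$ functional batch code with
\[
n\le(1+\eps)\max\Bigl\{k+t-1,\ \frac{rk}{r-1}\Bigr\},\qquad \log m=O\bigl(kt\log^4(kt)\bigr).
\]
\end{corollary}
\begin{proof}
Fix a small $\delta>0$ such that $r':=(1-\delta)r>1$, and put $s^*=\max\{t,\lceil(k-1)/(r'-1)\rceil\}$. Let $2^{f-1}$ be the largest power of two that does not exceed $\max\{1,\delta s^*\}$. Take $s_1=\lceil s^*/2^{f-1}\rceil$ and $s_2=\cdots=s_f=2$. Then $s^*\le s\le(1+\delta)s^*$ and $s_1\le2/\delta+1$, so both $f$ and $\sigma$ are $O(\log(kt))$.

Apply Theorem~\ref{thm:size} with $\delta$ in place of $\eps$. The locality is at most $r'/(1-\delta)=r$, and $m$ is as claimed. The length is at most $\frac{1+\delta}{1-\delta}\max\{k+t-1,\,r'k/(r'-1)\}$. This suffices if $\delta$ is small enough in terms of $r$ and $\eps$.
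\end{proof}

\begin{remark}
Part of the gain survives when $m$ does not grow with $k$. Suppose that $k_0$ divides $k$, and apply Theorem~\ref{thm:construction} separately to groups of $k_0$ information symbols. The result has length $n=k(1+(s-1)/k_0)$ and locality $n/s$, and $m$ depends only on $k_0$, $s$ and $t$. Thus, for every fixed $t$, a constant symbol size gives a rate as close to $1$ as desired. For linear codes with $m=1$, the rate is at most $\log(t+1)/t+o(1)$.
\end{remark}

\section{Numerical results}

Table~\ref{tab:offline} treats the case $r=2$, $t=k$. It compares the lower bound of Theorem~\ref{thm:prior} for $m=1$ with the exact minimum length for unrestricted $m$, given by Theorem~\ref{thm:main}(b). Table~\ref{tab:models} lists the leading constants in Corollary~\ref{cor:three}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
$k=t$ & Lower bound, linear codes, $m=1$ & Minimum length, unrestricted $m$\\ \hline
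10 & 52 & 19\\ \hline
20 & 1\,462 & 39\\ \hline
30 & 46\,363 & 59\\ \hline
40 & 1\,482\,940 & 79\\ \hline
\end{tabular}
\caption{Length of functional batch codes with locality $2$.}
\label{tab:offline}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$t$ & 2 & 3 & 4 & 5 & 6\\ \hline
Offline & 0 & 0 & 0 & 0 & 0\\ \hline
Online & 1 & 1.618 & 2.095 & 2.496 & 2.847\\ \hline
Asynchronous & 2 & 2.828 & 3.464 & 4 & 4.472\\ \hline
\end{tabular}
\caption{Limit of the minimum redundancy divided by $\sqrt k$, as $k\to\infty$, for unrestricted $m$ and $r$.}
\label{tab:models}
\end{table}

\section{Conclusions}

The exponential length of functional batch codes with small recovery sets comes from reading whole symbols. With long symbols and partial reads, the redundancy needed is $\max\{t,n/r\}$ up to a logarithmic term. The same methods give the cost of online recovery, and that of asynchronous recovery for $t=o(k)$ and unrestricted locality.

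Two questions remain. The first concerns the symbol size. For $t=1$, constant rate and constant locality, Lemma~\ref{lem:count} gives $m=\Omega(k/\log k)$, while Corollary~\ref{cor:size} uses $m=2^{O(k\log^4k)}$. We do not know whether a polynomial symbol size suffices. The second is whether the bound of Theorem~\ref{thm:async}(b) is asymptotically attained when $t$ is proportional to $k$.

\end{document}
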